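\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\bz{\boldsymbol z}
\newcommand\cF{\mathcal F}
\newcommand\cK{\mathcal K}
\newcommand\cL{\mathcal L}
\newcommand\cR{\mathcal R}
\newcommand\cW{\mathcal W}
\newcommand\bbC{\mathbb C}
\newcommand\bbR{\mathbb R}
\newcommand\bbZ{\mathbb Z}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{Optimal recovery of the data behind the beamstop\\ in coherent diffraction imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coherent diffraction imaging, a beamstop hides the low-frequency intensities. They can be filled in by a linear method, whose condition number is exponential in the width of the beamstop. We determine the conditioning of the problem itself, over all methods, linear or not. For a two-dimensional image with slightly random edge values, the measured intensities determine the phases on the whole measured region. This takes polynomial time and amplifies noise by a polynomial factor \emph{that does not depend on the size of the beamstop}. Up to such factors, the missing data can therefore be recovered exactly as well as if the phases had been measured. The resulting condition number is at most the square root of that of the linear method. For a square object the beamstop can be twice as wide, and for a thin object the exponential growth can disappear. The proof rests on a connectedness theorem for the part of the complex zero set that lies away from the beamstop.
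\end{abstract}

\section{Introduction}

A coherent diffraction imaging (CDI) experiment records the squared modulus of the Fourier transform of an unknown density. Two things are lost: the phases, and all data near zero frequency, where a \emph{beamstop} shields the detector. Barmherzig, Barnett, Epstein, Greengard, Magland and Rachh \cite{BB} showed that the second loss can be repaired first. The intensity is the transform of the autocorrelation, whose support is known, so the hidden values solve a linear least squares problem. Its condition number grows like $e^{\pi\beta k_0}$, where $k_0$ is the half-width of the beamstop and $\beta$ is the width of the autocorrelation support. Only small holes can be filled in this way. The method makes no use of the fact that the intensity is a squared modulus, so one may ask whether the limitation belongs to the method or to the data. We answer this question for two-dimensional diffraction patterns.

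We use the discrete model of \cite{BB}. An image $\rho=(\rho_j)$, real or complex, is supported in a known set $S\subset[0:n]^2$. Its transform and intensity are
\[
\widehat\rho(\theta)=\sum_j\rho_je^{ij\cdot\theta},\qquad I_\rho=|\widehat\rho|^2,\qquad \theta\in\bbR^2/2\pi\bbZ^2 .
\]
The intensity is sampled on the $M\times M$ grid $J$ of step $2\pi/M$. The beamstop is a closed convex set $\cW\subset[-a,a]^2$, where $a$ is a small constant. It hides $W=J\cap\cW$, and $W^c=J\setminus W$ is measured. In the notation of \cite{BB}, $n=\beta N$, $M=2mN$, and a square hole has about $2mk_0$ samples on a side.

Let $\cF h=M^{-1}\widehat h|_J$ be the unitary DFT, and let $\cF_{W,T}$ be its block from a set of pixels $T$ to $W$. The number
\[
\kappa(T)=\bigl(1-\|\cF_{W,T}\|^2\bigr)^{-1/2}
\]
is the best constant in $\|h\|_2\le\kappa(T)\|\cF h\|_{\ell^2(W^c)}$ for $h$ supported in $T$. The linear method has condition number $\kappa(S_{AC})$, where $S_{AC}=S-S$. If the \emph{complex} values of $\widehat\rho$ were measured on $W^c$, the condition number would be $\kappa(S)$. We show that the latter is attained without measuring any phases.

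Fix $\alpha>0$ and $\mu>1$. Let $0<\sigma\le1$ and $0<\delta\le\frac12$, and put
\[
K=M/(\sigma\delta).
\]
The noise level is denoted by $\epsilon\in(0,1]$. We make three assumptions.
\begin{enumerate}
\item[(H1)] $M\ge2\mu n$, and the convex hull $P$ of $S$ contains a disc of radius $\alpha n$. If $P$ is centrally symmetric, then so is $S$.
\item[(H2)] The image is random, with $|\rho_j|\le1$. The real parts of its values at the vertices of $P$ are independent of each other and of the rest of the image, and have densities at most $1/\sigma$.
\item[(H3)] One of the following holds.
\begin{itemize}
\item[(A)] $\cW$ is an axis-parallel rectangle, possibly empty.
\item[(B)] $\cW$ is any convex set at most $\sqrt{M/2}$ grid steps across, and $M\ge Cn\min\{n,\log(K/\epsilon)\}$, with $C$ as in Theorem~\ref{phase}.
\end{itemize}
\end{enumerate}
The support need not be convex. Assumption (H2) covers images with independent random pixels. It also covers any fixed image that is perturbed at the vertices of $P$ by an amount of order $\sigma$, which may be any negative power of $n$. Case (A) contains the geometry analyzed in \cite{BB}, and case (B) contains round beamstops.

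The \emph{trivial associates} of $\rho$ are the images $c\rho$ with $|c|=1$ and, if $S=j_0-S$ for some $j_0$, the images $(c\,\overline{\rho_{j_0-j}})_j$. An image is \emph{admissible} if it is supported in $S$ and has $\ell^2$ norm at most $K$.

\begin{theorem}\label{phase}
There are constants $a,C>0$, depending only on $\alpha$ and $\mu$, with the following property. If $n\ge C\log K$, then with probability at least $1-\delta$ the following hold for every $\epsilon$ allowed by (H3).
\begin{enumerate}
\item[(i)] If $\rho'$ is admissible and $|I_{\rho'}-I_\rho|\le\epsilon$ on $W^c$, then for some trivial associate $\rho^\circ$ of $\rho$,
\begin{equation}\label{main}
|\widehat{\rho'}-\widehat{\rho^\circ}|\le K^C\epsilon\quad\text{on all of }W^c .
\end{equation}
\item[(ii)] From any data $\widetilde I$ with $|\widetilde I-I_\rho|\le\epsilon$ on $W^c$, an admissible $\rho'$ satisfying \eqref{main} can be computed in a number of operations polynomial in $K$ and $\log(1/\epsilon)$.
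\end{enumerate}
\end{theorem}

The size of the hole does not appear in \eqref{main}. The estimate holds even when the noise is far too large for the hole to be filled by any method.

The accuracy with which the data determine the full intensity is measured by
\[
\Omega_\rho(\epsilon)=\sup\Bigl\{\max_J|I_{\rho'}-I_\rho|:\ \rho'\text{ admissible},\ \max_{W^c}|I_{\rho'}-I_\rho|\le\epsilon\Bigr\}.
\]

\begin{theorem}\label{fill}
On the event of Theorem~\ref{phase}, and with a larger $C$,
\begin{equation}\label{modulus}
K^{-C}\min\{1,\kappa(S)\epsilon\}\le\Omega_\rho(\epsilon)\le K^{C}\min\{1,\kappa(S)\epsilon\}.
\end{equation}
The algorithm of Theorem~\ref{phase} attains the upper bound, both for the intensities and for the image up to trivial associates. Moreover,
\begin{equation}\label{sqrt}
\kappa(S)^2\le M\,\kappa(S_{AC}).
\end{equation}
\end{theorem}

Ignoring polynomial factors, these theorems and the examples in Section~\ref{examples} say the following.
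\begin{enumerate}
\item The cost of a beamstop is set by the support of the object, and not by the support of its autocorrelation.
\item For a square object and a finely sampled square hole, the true condition number is $e^{\pi\beta k_0/2}$. At a given noise level, the hole can be twice as wide as the linear method allows.
\item For a thin object the problem can be well conditioned while the linear method is exponentially ill conditioned.
\end{enumerate}

Generic uniqueness for complete data is due to Bruck and Sodin \cite{BS} and Hayes \cite{Hayes}, and was extended to missing data in \cite{BB}. Some genericity is also needed for stability \cite{BEGM}; ours is that of smoothed analysis \cite{ST}. Thibault et al.\ \cite{Thibault} identified the images concentrated in both $S$ and $W$ as weakly constrained modes of a reconstruction. These modes give our lower bound, and Theorem~\ref{phase} says that the beamstop creates no other ambiguity. For empirical studies of missing data see \cite{Miao,Lat}. We know of no earlier determination of the conditioning of the nonlinear problem with a beamstop.

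Our algorithm separates the complex zeros of the intensity into two ``sheets.'' For complete data this idea is due to Lane, Fright and Bates \cite{LFB}; see also \cite{IL}. It works because an irreducible curve is connected. With a beamstop this is not enough, because the data do not show the sheets in a complex neighborhood of the hole. Filling the hole first does not help, since it loses the factor $\kappa(S_{AC})$. The main new step is Theorem~\ref{connected}, which shows that a sheet stays connected when this neighborhood is removed. Its proof uses the classical description of holomorphic differentials by interior lattice points \cite{Kh}, and is related to the trace tests of numerical factorization \cite{SVW}. A different kind of quantitative connectedness, for whole random curves, is proved in \cite{AG}.

Section~\ref{sheets} treats the zero sheets, and Sections~\ref{algorithm} and~\ref{conditioning} prove the two theorems. Photon noise is considered in Section~\ref{noise}. Two technical lemmas are proved in the appendices.

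\section{The Zero Sheets}\label{sheets}

From now on $C$ and $c$ in estimates denote positive constants that depend only on $\alpha$ and $\mu$, and may change from line to line. A further constant $C_0$, on which they do not depend, is fixed last. We assume that $n\ge C_0\log K$ and that (B), if used, holds with $C_0$. We may also assume that $\epsilon\le K^{-C_0}$, because otherwise \eqref{main} holds trivially with exponent $C_0+3$. A quantity is \emph{negligible} if it is at most $K^{-A}$, where $A$ can be made as large as we please by increasing $C_0$. We replace $\cW$ by the convex hull of $W$.

\subsection*{Coordinates}

Let $X=\bbC^2/2\pi\bbZ^2$, with points $\zeta=\theta+iy$, and put $\bz=(z,w)=(e^{i\zeta_1},e^{i\zeta_2})$. The transform $\widehat\rho$ extends to the Laurent polynomial $p=\sum\rho_j\bz^j$. With $f^*(\zeta)=\overline{f(\bar\zeta)}$, the intensity extends to $pp^*$. Write $|f|_1$ for the sum of the moduli of the coefficients of $f$. If the exponents of $f$ lie in a lattice polygon $Q$, its \emph{normalized modulus} is
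\[
[f]=|f|\Big/\max_{j\in Q}e^{-j\cdot y}\ \le\ |f|_1 .
\]
Unless stated otherwise, $Q=P$ for transforms of images, $Q=-P$ for their conjugates, and $Q=P-P$ for intensities. Thus $[pp^*]=[p][p^*]$.

List the primitive integer vectors in $[-M,M]^2$ in cyclic order. Two consecutive vectors $b,b'$ form a basis of $\bbZ^2$ and lie in a common coordinate quadrant. They define a chart
\[
\zeta=\tau b+\tau'b',\qquad (s,t)=(e^{i\tau},e^{i\tau'}),\qquad \bz^j=s^{j\cdot b}\,t^{j\cdot b'} .
\]
Allowing $s$ and $t$ to vanish gives a smooth compact toric surface $\overline X\supset X$, see \cite{Fulton}. The functions $z$ and $w$ extend to holomorphic maps from $\overline X$ to the Riemann sphere. The surface is covered by the closed unit bidiscs $D$ of the $O(M^2)$ charts, and $D\cap X$ is the set where $y$ lies in the cone spanned by $b$ and $b'$. Let $D^+$ be the closed bidisc of radius $1+M^{-2}$.

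Our list contains the edge normals of $P$ and $-P$. So one vertex $v$ of $P$ minimizes $j\cdot y$ throughout the cone, and one vertex $v'$ maximizes it. The \emph{local forms} of $p$ and $p^*$ are
\[
F=\bz^{-v}p,\qquad F^*=\bz^{v'}p^* ,
\]
and the local form of an intensity $E$ is $\bz^{v'-v}E$. Local forms are polynomials in $(s,t)$ of degree at most $2M^2$ in each variable, and $F(0,0)=\rho_v$. The modulus of a local form equals the normalized modulus on $D$, and is between $1$ and $e^4$ times it on $D^+$. Normalized moduli extend continuously to $\overline X$. If $|f|_1\le K^C$, the local form of $f$ and its first two derivatives are at most $K^C$ on $D^+$. The \emph{zero sheet} of $p$ is
\[
Z=\{x\in\overline X:[p](x)=0\}.
\]

For $0\le k\le3$, let $\cW_k$ be the convex set of centers of closed discs of radius $k/M$ contained in $\cW$. The region hidden by the beamstop is described by the nested compact convex sets
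\[
\cK_k=\{\theta+iy:\ \theta\in\cW_k,\ |y|\le2a-k/M\}\subset\{|\zeta|<3a\}.
\]
Since $b\cdot b'\ge0$, we have $|s|,|t|\ge e^{-2}$ at the points of $D^+$ with $|y|\le1$. There $\zeta$ is a $CM$-Lipschitz function of $(s,t)$. Hence
\begin{equation}\label{margin}
x,x'\in D^+,\quad |x-x'|\le K^{-4},\quad x\notin\cK_k\quad\Longrightarrow\quad x'\notin\cK_{k+1}.
\end{equation}

\subsection*{Lines that miss the beamstop}

A \emph{line} is a closed curve $\{\theta_0+\tau e:\tau\in\bbR\}$ on the torus, with $e$ in our list of primitive vectors. We complexify it by letting $\tau\in\bbC$. Let $d_-$ and $d_+$ be the minimum and maximum of $j\cdot e$ on $P$, and put $d=d_+-d_-$ and $\xi=e^{i\tau}$. On the complexified line,
\begin{equation}\label{line}
p=\xi^{d_-}f(\xi),\qquad [p]=|f(\xi)|/\max(1,|\xi|)^d,
\end{equation}
where $f$ is a polynomial of degree at most $d$. The halves $|\xi|\le1$ and $|\xi|\ge1$ are discs $\{t=\mathrm{const}\}$ in charts with $b=e$ and $b=-e$. If $f(\xi_0)=0$, then
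\begin{equation}\label{division}
\text{every coefficient of }\ \xi f(\xi)/(\xi-\xi_0)\ \text{ has modulus at most }|f|_1 .
\end{equation}
To see this, expand $\xi/(\xi-\xi_0)$ at infinity if $|\xi_0|\le1$, and at zero otherwise.

\emph{Every measured point lies on a line that misses $\cW$.} Outside the bounding rectangle of $\cW$ we can use a row or a column of the grid, which settles case (A). In case (B), measure lengths in grid steps, and let $u$ be the diameter of $\cW$. For a measured point $k$ in the bounding rectangle there is an edge of $\cW$, with primitive direction $e$, such that $e^\perp\cdot k\notin e^\perp\cdot\cW$. As $|e|\le u$, we have $0<|e^\perp\cdot(k-x)|\le\sqrt2u^2<M$ for all $x\in\cW$. So the line $\{x:e^\perp\cdot x\equiv e^\perp\cdot k\bmod M\}$ misses $\cW$.

Let $\cL$ consist of one such line for each measured point, together with all grid rows and columns that miss $\cW$. The zeros of $p$ on the complexifications of these lines are the \emph{marked zeros}. They lie outside $\cK_0$. The \emph{reference row} is a grid row nearest to $\theta_2=\pi$, and the \emph{reference column} is defined likewise.

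The randomness is used only through the next lemma, which is proved in Appendix~\ref{A1}.

\begin{lemma}\label{generic}
There is an $\eta=K^{-C}$ such that the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(G1)] $|\rho_v|\ge\eta$ at each vertex of $P$, and $|F|+|\nabla F|\ge\eta$ on $D$ in each chart. Thus $Z$ is a smooth compact curve. Neither $z$ nor $w$ is constant on any component of $Z$.
\item[(G2)] On each line of $\cL$, and on each grid row and column, $|p|\ge\eta$. The polynomial $f$ in \eqref{line} has $d$ simple nonzero roots, and at each of them $[p^*]\ge\eta$ and $|\xi f'(\xi)|\ge\eta\max(1,|\xi|)^d$.
\item[(G3)] Each point of $Z$ lies in an open coordinate disc $\Delta\subset Z$ such that $[p^*]\ge\eta$ on the circle $\partial\Delta$. The disc lies in some $D^+$ and has diameter at most $K^{-4}$. If $\Delta$ contains one of the roots in (G2), then $[p^*]\ge\eta$ on all of $\Delta$.
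\end{enumerate}
\end{lemma}

We assume (G1)--(G3) from now on. The second lemma says where the data control the intensity. It is proved in Appendix~\ref{A2}.

\begin{lemma}\label{continuation}
Let $E$ have exponents in a lattice polygon $Q\subset[-n,n]^2$, with $|E|_1\le K^C$ and $|E|\le K^C\epsilon$ on $W^c$.
\begin{enumerate}
\item[(a)] $[E]$ is negligible on $X\setminus\cK_3$. If $Q=P-P$, the local form of $E$ and its gradient are negligible on $D\setminus\cK_2$ in each chart.
\item[(b)] $[E]\le K^C\epsilon$ on the complexification of each line of $\cL$.
\end{enumerate}
\end{lemma}

\subsection*{Connectedness away from the beamstop}

\begin{theorem}\label{connected}
If $a$ is small enough in terms of $\alpha$, then $Z\setminus\cK_0$ is connected.
\end{theorem}

\begin{proof}
Let the reference row be $w=w_0$, so that $|w_0+1|\le\pi/M$. We first show that any two zeros $x_1=(z_1,w_0)$ and $x_2=(z_2,w_0)$ of $p$ lie in the same component of $Z\setminus\cK_0$. To do so, we build a differential on $Z$ that has poles only at these two points and is exponentially small near $\cK_0$.

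\emph{Step 1: the differential.} Let $\omega=dw/(zw\,\partial_zp)$ on $Z$. This is the residue of $p^{-1}\frac{dz}{z}\wedge\frac{dw}{w}$, so in a chart
\[
\omega=\frac{\bz^{-v}}{st}\cdot\frac{dt}{F_s},\qquad \frac{dt}{F_s}=-\frac{ds}{F_t}.
\]
The form $dt/F_s$ is holomorphic by (G1). Hence $\bz^j\omega$ is holomorphic in this chart if
\begin{equation}\label{interior}
(j-v)\cdot b>0\quad\text{and}\quad(j-v)\cdot b'>0 .
\end{equation}
These inequalities hold in every chart when $j$ is an interior point of $P$.

Write
\[
p(z,w_0)\Bigl(\frac z{z-z_1}-\frac z{z-z_2}\Bigr)=\sum_{d_-<k<d_+}c_kz^k .
\]
The extreme powers are absent because the bracket vanishes at $0$ and $\infty$. By \eqref{division}, $|c_k|\le2|p|_1$. For each $k$ choose an interior point $j_k=(k,\lambda_k)$ of $P$, and let $l_k=\lceil\lambda_k\rceil$. Let $O\subset P$ be an open disc of radius $\alpha n$, and put $L=\lfloor\alpha n/2\rfloor$. The disc $(O-j_k)/L$ has radius at least $2$, so it contains two lattice points $e_k$ and $e_k+(0,1)$. They satisfy $|e_k|\le6/\alpha$. Define
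\[
T_k=\frac{z^k(w/w_0)^{l_k}}{w/w_0-1},\qquad V_k=1-\tfrac12\bz^{e_k}(1-w/w_0),\qquad \phi=\sum_kc_kT_kV_k^L .
\]

We claim that $\phi\omega$ is holomorphic on $Z$ away from $w=w_0$. In a chart with $b_2,b_2'\ge0$, the function $w$ is a monomial in $(s,t)$, and $(k,l_k)$ satisfies \eqref{interior} because $j_k$ does. In the other charts $1/w$ is a monomial, $T_k=z^k(w/w_0)^{l_k-1}/(1-w_0/w)$, and $(k,l_k-1)$ satisfies \eqref{interior}. This proves the claim for $T_k\omega$. Next, $T_k(V_k^L-1)$ is a Laurent polynomial, with exponents
\[
(k,l_k)+\nu e_k+(0,\nu'),\qquad 0\le\nu'<\nu\le L .
\]
Each of these equals $j_k+\nu(e_k+(0,\gamma))$ for some $\gamma\in[0,1]$. It therefore lies in $j_k+\frac\nu L(O-j_k)$, which is interior to $P$. The claim follows.

By (G2), the points of $Z$ with $w=w_0$ are the simple zeros of $p(\cdot,w_0)$ in $\bbC\setminus\{0\}$. Since $V_k=1$ there, $\phi\omega$ has residue $1$ at $x_1$, residue $-1$ at $x_2$, and no other pole.

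\emph{Step 2: the residue theorem.} Let $B=\{|\zeta|\le4a\}$. If $a$ is a small multiple of $\alpha$, then $\bz^{e_k}$ and $-w/w_0$ are close to $1$ on $B$, and so $|V_k|\le\frac12$ there. Also $[T_k]\le C$ on $B$, because $(k,l_k)$ is within distance $1$ of $P$. Thus $[\phi]\le K^C2^{-L}$ on $B$. On $Z\cap B$ we have $|s|,|t|\ge e^{-2}$ and $|\nabla F|\ge\eta$. It follows that $|\phi\omega|\le K^C2^{-L}$ there, in the metric $|d\zeta|$. The area of $Z\cap B$ is the sum of the areas of its two coordinate projections, counted with multiplicity, and is at most $Cn$.

Suppose that a component $Y$ of $Z\setminus\cK_0$ contains $x_1$ but not $x_2$. Let $\psi$ be a smooth function on $\overline X$ that vanishes for $|\zeta|\le3a$, equals $1$ outside $B$, and has $|d\psi|\le C$. Then $\psi|_Y$ has compact support, and Stokes' theorem gives
\[
2\pi=\Bigl|\int_Yd\psi\wedge\phi\omega\Bigr|\le K^C2^{-L}.
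\]
The right side is negligible, which is a contradiction. The same argument applies to the reference column.

\emph{Step 3: the rest of the sheet.} Let $U$ be the complement of $\{e^{i\tau}:\tau\in\bbC,\ |\tau|\le3a\}$ in the Riemann sphere. The set $Z\cap w^{-1}(U)$ misses $\cK_0$. As $w$ is a branched covering, each component of this set maps onto $U$, and so contains a zero on the reference row. Hence $Z\cap w^{-1}(U)$ lies in a single component of $Z\setminus\cK_0$. The same holds for $Z\cap z^{-1}(U)$.

These two sets intersect. Otherwise all $d\ge2\alpha n$ roots on the reference row would lie outside $U$, and hence close to $z=1$. This would give $\eta\le|p(1,w_0)|\le2^{-d}|p(-1,w_0)|$, which is negligible.

Any other component $Y$ of $Z\setminus\cK_0$ would lie in the bidisc $|\zeta_1|,|\zeta_2|\le3a$, with its boundary in $\cK_0$. This boundary is not empty, because $\bbC^2$ contains no compact curve. Since $\cK_0$ is convex, some real linear function of $\zeta$ is larger at a point of $Y$ than anywhere on $\cK_0$. This function is harmonic on $Y$, contradicting the maximum principle.
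\end{proof}

We also need to avoid the points where $Z$ meets the zero sheet of $p^*$.

\begin{corollary}\label{path}
There is a compact connected set $\Gamma\subset Z\setminus\cK_1$ that contains all marked zeros and on which $[p^*]\ge\eta$.
\end{corollary}

\begin{proof}
Join the marked zeros by a path in $Z\setminus\cK_0$. Cover it by discs from (G3), and pass to a minimal finite subcover. By \eqref{margin}, the closures of these discs miss $\cK_1$.

Suppose that two of them, $\Delta$ and $\Delta'$, overlap. Neither contains the other, so each meets the boundary of the other. If the two boundaries were disjoint, each would lie inside the other disc, and $\Delta\cup\Delta'$ would be a compact component of $Z$. By (G1), $w$ would map it onto the sphere. This is impossible, because $w(\Delta)$ and $w(\Delta')$ have spherical diameter at most $CMK^{-4}$.

Thus overlapping discs have intersecting boundaries, and the union of all the boundaries is connected. Let $\Gamma$ be this union together with the discs that contain marked zeros.
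\end{proof}

\section{The Recovery Algorithm}\label{algorithm}

We first show that every admissible image that fits the data has the correct phases. It then remains to find one such image.

\begin{proof}[Proof of Theorem~\ref{phase}(i)]
Let $q$ be the Laurent polynomial of $\rho'$, and let $G$ and $G^*$ be the local forms of $q$ and $q^*$. Lemma~\ref{continuation} applies to $E=qq^*-pp^*$. At a point of $\Gamma\cap D$ we have
\begin{equation}\label{onGamma}
FF^*=0,\qquad|\nabla(FF^*)|=|F^*|\,|\nabla F|\ge\eta^2 .
\end{equation}
So $GG^*$ is negligible there, while $|G^*\nabla G+G\nabla G^*|\ge\eta^2/2$. Hence one of $[q]$ and $[q^*]$ is at least $K^{-C}$, and the other is negligible. Since $\Gamma$ is connected, the same one is negligible on all of $\Gamma$. At the marked zeros, Lemma~\ref{continuation}(b) gives $[q][q^*]=[E]\le K^C\epsilon$. This leaves two cases.

\emph{Case 1: $[q]\le K^C\epsilon$ at all marked zeros.} On a line $\ell\in\cL$, write $q=\xi^{d_-}g(\xi)$ as in \eqref{line}, and let $\xi_1,\dots,\xi_d$ be the roots of $f$. The polynomial
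\[
g(\xi)-\sum_{k=1}^d\frac{g(\xi_k)}{\xi_kf'(\xi_k)}\,\frac{\xi f(\xi)}{\xi-\xi_k}
\]
has degree at most $d$ and vanishes at each $\xi_k$. It therefore equals $c_\ell f$ for a constant $c_\ell$. By (G2) and \eqref{division},
\[
|q-c_\ell\,p|\le K^C\epsilon\quad\text{on }\ell .
\]
Now $|p|\ge\eta$ on $\ell$. So $\bigl||c_\ell|-1\bigr|\le K^C\epsilon$, and the constants of two intersecting lines differ by at most $K^C\epsilon$. Every line meets the reference row or the reference column, and these two meet each other. We may thus replace all the $c_\ell$ by one constant $c$ of modulus one. The lines of $\cL$ cover $W^c$, which proves \eqref{main}.

\emph{Case 2: $[q^*]\le K^C\epsilon$ at all marked zeros.} Choose $j_0\in\bbZ^2$ so that $P$ and $P'=j_0-P$ have the same bounding rectangle. Put $q^\dagger=\bz^{j_0}q^*$, whose exponents lie in $P'$. If $P'=P$, Case 1 applies to $q^\dagger$. This gives \eqref{main} with the inverted image, which is a trivial associate by (H1).

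Suppose that $P'\ne P$. The argument of Case 1 still applies to $q^\dagger$ on the rows and columns in $\cL$, because $P$ and $P'$ give the same $d_\pm$ there. So $|q^\dagger-cp|\le K^C\epsilon$ at all grid points outside $[-a,a]^2$. Apply Lemma~\ref{continuation}(a) with this square as the hole, and with $Q$ the convex hull of $P\cup P'$. It shows that $[q^\dagger-cp]$ is negligible for $|y|>2a$. Since $P$ and $P'$ have equal area, some vertex $v$ of $Q$ is a vertex of $P$ that does not lie in $P'$. Let $y\to\infty$ in a direction for which $v$ is the only minimizer of $j\cdot y$ on $Q$. Then $[q^\dagger-cp]\to|\rho_v|\ge\eta$, a contradiction.
\end{proof}

The algorithm is given $\widetilde I$, $S$, $W$, $K$ and $\epsilon$. It has four steps.

\begin{enumerate}
\item \emph{Fit the intensity.} Among Laurent polynomials $I_1$ with exponents in $P-P$, minimize $\sum_{W^c}|I_1-\widetilde I|^2$ plus $\epsilon^2$ times the squared $\ell^2$ norm of the coefficients. This is a regularized form of the method of \cite{BB}, but we use $I_1$ only away from the hole. Let $H$ be its local form.

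\item \emph{Separate the sheets.} Let $\lambda=K^{-A}$, with $A$ a large constant chosen before $C_0$. Divide each bidisc $D$ into closed cells of diameter at most $\lambda$, using a central disc and polar rectangles in each variable. Choose a sample point in each cell. Keep the cell if this point lies outside $\cK_2$ and satisfies
\[
|H|\le\lambda^{1/2},\qquad|\nabla H|\ge\eta^2/2 .
\]
Find the connected components in $\overline X$ of the union of the kept cells. Compute the roots of $I_1$ on each complexified line of $\cL$, and sort them by component. We shall see that there are exactly two classes.

\item \emph{Find the phases.} Fix a class. On each line form $\xi^{d_-}\prod(\xi-\widetilde\xi_k)$, the product being over the roots in that class, and take its argument. Add a constant on each line, so that the reference column agrees with the reference row where they cross, and every other line agrees with one of these two at a crossing. Attach these phases to the moduli $\widetilde I^{1/2}$, to get complex data $\widetilde p$ on $W^c$.

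\item \emph{Fill the hole.} Among images $h$ supported in $S$, minimize
\[
\sum_{W^c}|\widehat h-\widetilde p|^2+M^2\epsilon_1^2\|h\|_2^2 ,
\]
where $\epsilon_1=K^C\epsilon$ is the error bound found below. Of the two resulting images, one for each class, return an admissible one whose intensity is closest to $\widetilde I$ on $W^c$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{phase}(ii)]
Comparing with $pp^*$ in Step 1 shows that Lemma~\ref{continuation} applies to $I_1-pp^*$.

At the sample point of a kept cell, $|FF^*|\le2\lambda^{1/2}$ and $|\nabla(FF^*)|\ge\eta^2/4$. So one of $[p]$ and $[p^*]$ is at least $K^{-C}$, and the other is at most $K^C\lambda^{1/2}$. For large $A$, the difference $[p]-[p^*]$ cannot vanish on the cell. It therefore has constant sign on each component found in Step 2. Conversely, by \eqref{onGamma} and \eqref{margin}, every cell within distance $\lambda$ of $\Gamma\cap D$ is kept. By the symmetry $\zeta\mapsto\bar\zeta$, the same holds for the mirror image of $\Gamma$.

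On a line of $\cL$, (G2) shows that $pp^*$ has $2d$ simple roots. In the charts they lie at distance at least $K^{-C}$ from $s=0$ and from $|s|=1$, and $|\partial_s(FF^*)|\ge\eta^2$ at each of them. By Lemma~\ref{continuation}(b) and Rouch\'e's theorem, $I_1$ has one root within $K^C\epsilon$ of each, and these are all of its roots. The roots near zeros of $p$ lie in the component containing $\Gamma$. The others lie in the component containing its mirror image. The two components differ, because $[p]-[p^*]$ has opposite signs on them.

For the first class, each ratio $(\xi-\widetilde\xi_k)/(\xi-\xi_k)$ is $1+O(K^C\epsilon)$ on $|\xi|=1$. So Step 3 gives $|\widetilde p-cp|\le\epsilon_1=K^C\epsilon$ on $W^c$, for some $c$ of modulus one. Comparing with $c\rho$ in Step 4 gives $\|h\|_2^2\le1+\|\rho\|_2^2\le K^2$ and $|\widehat h-\widetilde p|\le K^C\epsilon$ on $W^c$. Thus the image returned is admissible and fits $I_\rho$ to within $K^C\epsilon$ on $W^c$. Part (i) now gives \eqref{main}.

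Steps 1 and 4 are linear algebra. There are $K^C$ cells, and whether two of them meet is decided by linear inequalities in $\theta$ and $y$. There are $K^C$ polynomials of degree at most $K^C$, and their roots can be found to accuracy $\epsilon$ in time polynomial in $K$ and $\log(1/\epsilon)$, see \cite{Pan}.
\end{proof}

\section{The Conditioning of Hole Filling}\label{conditioning}

\begin{proof}[Proof of Theorem~\ref{fill}]
Write $\kappa=\kappa(S)$. If $\rho'$ satisfies \eqref{main}, then $\|\rho'-\rho^\circ\|_2\le K^C\kappa\epsilon$, because $\rho'-\rho^\circ$ is supported in $S$. This norm is also at most $2K$. The upper bounds follow.

For the lower bound we show that, for a suitable $C_1$ and every $0<\gamma\le K^{-C_1}$, there is an admissible $\rho'$ with
\begin{equation}\label{two}
\max_{W^c}|\widehat{\rho'}-\widehat\rho|\le K^C\gamma/\kappa,\qquad \Theta:=\max_J|I_{\rho'}-I_\rho|\ge K^{-C}\gamma .
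\end{equation}
Taking $\gamma=K^{-C'}\min\{1,\kappa\epsilon\}$ with $C'$ large then gives \eqref{modulus}.

If $\kappa\le K^{C_1}$, take $\rho'=(1-\gamma)\rho$ and use (G2). Otherwise take $\rho'=\rho+\gamma h$, where $h$ is a unit vector supported in $S$ with $\|\cF h\|_{\ell^2(W^c)}=1/\kappa$. The first inequality in \eqref{two} is clear. Lemma~\ref{generic} includes all grid rows and columns, so Theorem~\ref{phase}(i) also holds for the empty hole. It gives $\|\rho'-\rho^\circ\|_2\le K^C\Theta$ for some trivial associate $\rho^\circ$.

If $\rho^\circ=c\rho$, evaluation at a measured point gives $|1-c|\le K^C(\Theta+\gamma/\kappa)$, and therefore
\[
\gamma=\|\rho'-\rho\|_2\le K^C(\Theta+\gamma/\kappa).
\]
If $\rho^\circ$ is an inverted image, evaluation at a marked zero gives $\eta\le K^C(\Theta+\gamma)$. In both cases $\Theta\ge K^{-C}\gamma$ once $C_1$ is large.

Finally, with the same $h$, the vector $|\cF h|^2$ is the DFT of an image supported in $S_{AC}$. Its $\ell^1$ norm is $1$, so its $\ell^2$ norm is at least $1/M$. Its $\ell^2$ norm on $W^c$ is at most its $\ell^1$ norm there, which is $\kappa^{-2}$. This proves \eqref{sqrt}.
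\end{proof}

If $W=-W$, then $h$ can be taken real. For real $\rho$ the lower bound then holds within the class of real images.

To compare with \cite{BB}, let $R$ be the complement of $S_{AC}$ in the $M\times M$ field of view. Put $A=\cF^*_{R,W}$ and $B=\cF^*_{R,W^c}$. The recovery operator of that paper is $\cR=-(A^*A)^{-1}A^*B$. Since $AA^*+BB^*$ is the identity, $\cR\cR^*=(A^*A)^{-1}-\mathrm{Id}$. Hence
\[
\|\cR\|^2=\kappa(S_{AC})^2-1\ge M^{-2}\kappa(S)^4-1 .
\]

\section{Examples}\label{examples}

\begin{example}
Let $S=[0:n]^2$, and let $W$ be a $u\times u$ square. For a $\nu\times\nu$ square $T$ with $\nu\le2n+1$, we have
\begin{equation}\label{rate}
\log\kappa(T)=u\log\tan\Bigl(\frac\pi4+\frac{\pi\nu}{4M}\Bigr)+O\Bigl(\frac{u^2}M+\log M\Bigr).
\end{equation}
The main term is Slepian's \cite{Slepian}. We give a short proof, because we need an error term that is uniform in $M$.

Let $\tau$ be the norm of the corresponding block of the one-dimensional DFT. Then $\|\cF_{W,T}\|=\tau^2$, so $\kappa(T)$ is within a factor $\sqrt2$ of $(1-\tau^2)^{-1/2}$. Up to a factor $\sqrt M$, the latter is the largest value on the unit circle of a polynomial $g$ of degree at most $u-1$ that is bounded by $1$ at $M-\nu$ consecutive $M$th roots of unity.

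The sharp Remez inequality \cite[Theorem 1.2]{TY} states that if $|g|\le1$ outside a subset of the circle of length $x$, then $|g|\le\mathcal T_{u-1}(\sec(x/4))$ on the whole circle. Here $\mathcal T_{u-1}$ is the Chebyshev polynomial, and equality is attained when the subset is an arc. The equality case gives a lower bound with $x=2\pi\nu/M$. The set $\{|g|\le1\}$ consists of at most $u$ arcs and contains $M-\nu$ grid points, which gives an upper bound with $x=2\pi(\nu+u)/M$. For small $a$, both values of $x$ stay away from $2\pi$. Finally, $\mathcal T_{u-1}(\sec(x/4))$ is within a factor $2$ of $\tan^{u-1}(\pi/4+x/8)$. This proves \eqref{rate}.

In the notation of \cite{BB}, for $\log K\ll k_0\ll N/m$, we obtain
\[
\log\kappa(S)\sim2mk_0\log\tan\Bigl(\frac\pi4+\frac{\pi\beta}{8m}\Bigr),\qquad
\log\|\cR\|\sim2mk_0\log\tan\Bigl(\frac\pi4+\frac{\pi\beta}{4m}\Bigr).
\]
For large $m$ these approach $\pi\beta k_0/2$ and $\pi\beta k_0$. For finite $m$ the first is less than half of the second, by convexity.
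\end{example}

\begin{example}
Let $S$ be the set of boundary pixels of $[0:n]^2$, and let $W$ be as before, with $u\le M/8$. Then $S_{AC}=[-n:n]^2$, so the linear method is exactly as ill conditioned as for the solid square. The transform of an image supported on one side of the frame has modulus independent of one coordinate. At most the fraction $u/M$ of its energy therefore lies in $W$. Hence $\|\cF_{W,S}\|^2\le4u/M$ and $\kappa(S)\le\sqrt2$.

With $u$, $n$ and $M$ proportional, $\|\cR\|$ is exponential in $n$. By Theorem~\ref{fill}, the missing data and the image can nevertheless be recovered with polynomial amplification of noise.
\end{example}

\section{The Effects of Photon Noise}\label{noise}

Suppose that the detector records independent Poisson counts with means $\Lambda I_\rho(k)$, $k\in W^c$, where $\Lambda$ measures the exposure. Let $\widetilde I$ be the counts divided by $\Lambda$, and put $r_\Lambda=\min\{1,\kappa(S)/\sqrt\Lambda\}$.

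\begin{corollary}
In case (A), the following hold on the event of Theorem~\ref{phase}.
\begin{enumerate}
\item With probability at least $1-\delta$ over the counts, the algorithm recovers the intensity on $J$ with error at most $K^Cr_\Lambda$.
\item There is an admissible $\rho'$ such that every estimator of the intensity on $J$ has error at least $K^{-C}r_\Lambda$, with probability at least $\frac14$, for one of the two images $\rho$ and $\rho'$.
\item The root mean square error of $\cR\widetilde I$ is at least $K^{-C}\|\cR\|/\sqrt\Lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
The variance of $\widetilde I(k)$ is $I_\rho(k)/\Lambda$, which lies between $\eta^2/\Lambda$ and $K^C/\Lambda$. The lower bound gives (3). The upper bound and Chebyshev's inequality allow us to take $\epsilon=K^C/\sqrt\Lambda$, which gives (1); if this exceeds $1$ the claim is trivial.

For (2), use \eqref{two} with $\gamma=K^{-C'}r_\Lambda$. For large $C'$ we have $\Lambda\sum_{W^c}(|\widehat{\rho'}|-|\widehat\rho|)^2\le\frac14$. The two laws of the counts then have Hellinger affinity at least $e^{-1/8}$, and so total variation distance at most $\frac12$. No estimate is within less than $\Theta/2$ of both intensities, and (2) follows.
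\end{proof}

Up to polynomial factors, the exposure needed to fill the hole is thus $\kappa(S)^2$. The linear method needs at least $\kappa(S)^4$.

\section{Conclusions}

For a generic two-dimensional image, the loss of the phases and the loss of the central data do not compound each other. The phases can be found on the measured region at a polynomial cost that does not depend on the hole. What remains is a linear extrapolation problem for the object itself, and no method improves on it by more than a polynomial factor. The optimal order is thus to phase first and fill afterwards. No such gain is available locally in one dimension, where every positive trigonometric polynomial is an intensity.

The results have three limitations. The exponents $C$ are large, so the gain over \cite{BB} is proved only for $k_0\gg\log K$, and the algorithm is not proposed as a practical code. Beamstops that are not rectangles are treated sharply only under the finer sampling in (B); otherwise one must pass to the bounding rectangle. Finally, we have not treated three-dimensional data, or masks that are not convex.

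\appendix
\section{Appendix: Proof of Lemma~\ref{generic}}\label{A1}

We use three facts about polynomials and holomorphic functions.

\emph{Near-critical values.} Donaldson \cite[Sections 4--5]{Don}, following Yomdin \cite{Yom}, proves the following. Let $R$ be a real polynomial of degree $d$ on the closed unit ball of $\bbR^k$. Then $\{R\le1\}$ is a union of at most $Cd^C$ pieces, and any two points of one piece are joined in $\{R\le2\}$ by a path of length at most $Cd^C$. The constants depend only on $k$. Apply this, after a dilation, to $R=|\nabla F|^2/\lambda^2$, where $F$ is a polynomial of degree $d$ in one or two complex variables. It shows that the values of $F$ on $\{|x|\le2,\ |\nabla F|\le\lambda\}$ are covered by $Cd^C$ discs of radius $Cd^C\lambda$.

\emph{Real points near a complex curve.} Let $R\not\equiv0$ be a complex polynomial in two variables, of degree at most $d$. The set of points of $[-1,1]^2$ within distance $\lambda$ of a complex zero of $R$ has area at most $Cd^4\lambda$.

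To prove this, let $G$ be $R$ or one of its derivatives. On a line parallel to the $k$th axis, the inequality $|\partial_kG|>|G|/(4\lambda)$ can hold only within $4d\lambda$ of a root of the restriction of $G$. The union of these sets, over all $G$ and $k$, has area at most $Cd^4\lambda$. At any other point $x$, induction gives $|\partial^\nu R(x)|\le(4\lambda)^{-|\nu|}|R(x)|$ for every multi-index $\nu$. So $R(x)\ne0$, and Taylor's formula gives $|R(x+\zeta)-R(x)|\le(e^{1/2}-1)|R(x)|$ for $|\zeta|\le\lambda$. Hence $R$ has no zero within $\lambda$ of $x$.

\emph{Minimum modulus} \cite[Ch.~I, Theorem 11]{Levin}. Suppose that $g$ is holomorphic on $|t|\le6r$, with $|g|\le A$ and $|g(0)|\ge B$. Then $|g|\ge B(B/A)^C$ on some circle $|t|=r'$ with $r/2\le r'\le r$.

\medskip
Fix a chart, and let $0<\lambda\le K^{-8}$. The variables $x=\operatorname{Re}\rho_v$ and $x'=\operatorname{Re}\rho_{v'}$ have densities at most $K$. Conditionally on the rest of the image,
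\[
F=F_0+x+x'\chi,\qquad F^*=F_0^*+x'+x\chi,\qquad\chi=\bz^{v'-v},
\]
where $F_0$ and $F_0^*$ are fixed. The monomial $\chi$ has positive degree in both $s$ and $t$. Since $\nabla F$ does not involve $x$, the first fact shows that
\begin{equation}\label{e1}
|F(0,0)|\ge\lambda,\qquad|F|+|\nabla F|\ge\lambda\ \text{ on }D
\end{equation}
fails with probability at most $K^C\lambda$.

Next fix $t$ with $|t|\le1$. We claim that
\begin{equation}\label{e2}
|F(0,t)|\ge\lambda,\qquad|F|+|F_s|\ge\lambda,\qquad|F|+|F^*|\ge\lambda\qquad(|s|\le1+M^{-2})
\end{equation}
fails with probability at most $K^C\lambda^{1/2}$. The first two conditions are handled like \eqref{e1}. Suppose that the third fails at $s$.

If $|1-\chi^2|<\lambda^{1/2}$, then $s$ is within $C\lambda^{1/2}$ of a solution $s_0$ of $\chi^2=1$, and $|F(s_0,t)|\le K^C\lambda^{1/2}$. There are at most $K^C$ such solutions, and they do not depend on $\rho$. So this event has probability at most $K^C\lambda^{1/2}$.

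Otherwise, solving the two linear equations for $x$ and $x'$ shows that $(x,x')$ is within $C\lambda^{1/2}$ of the point
\[
\Bigl(\frac{\chi F_0^*-F_0}{1-\chi^2},\ \frac{\chi F_0-F_0^*}{1-\chi^2}\Bigr).
\]
As $s$ varies, this point stays on a fixed complex algebraic curve of degree at most $K^C$. The second fact then bounds the probability by $K^C\lambda^{1/2}$. This proves the claim. It also holds with $s$ and $t$ interchanged.

Now choose $\eta_0=K^{-C}$ so small that, with probability at least $1-\delta/2$, the following hold with $\lambda=\eta_0$: condition \eqref{e1} in all charts, and condition \eqref{e2} on both halves of all lines named in (G2). On a real line $|F|=|F^*|=|p|$, so $|p|\ge\eta_0/2$. The extreme coefficients of $f$ are nonzero. At a root we have $|F^*|\ge\eta_0$, $|F_s|\ge\eta_0$ and $|s|\ge\eta_0K^{-C}$. This gives (G2) and the inequalities in (G1).

Since $F(0,0)\ne0$ in every chart, no component of $Z$ lies in $\overline X\setminus X$. If $w$ were constant on a component, its value would be a common nonzero root of the coefficients of the highest and lowest powers of $z$ in $p$. These two polynomials in $w$ contain different vertex values. Conditioning on one of them shows that this has probability zero. The same holds for $z$, which completes (G1).

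For (G3), let $r=\eta_0K^{-C}$ with $C$ large. Choose an $r/10$-net of the closed unit disc, with $O(r^{-2})$ points. Then choose $\eta_1=K^{-C}$ so small that, with probability at least $1-\delta/2$, condition \eqref{e2} holds with $\lambda=\eta_1$ for all net values of $t$ in all charts, and likewise with $s$ and $t$ interchanged.

Let $(s_0,t_0)\in Z\cap D$, and suppose that $|F_s|\ge|F_t|$ there. The second derivatives of $F$ are at most $K^C$. By the implicit function theorem, $Z$ contains a graph $s=\varphi(t)$ through this point, defined for $|t-t_0|\le7r$, with $|\varphi'|\le2$. The function $F^*(\varphi(t),t)$ is bounded by $K^C$, and has modulus at least $\eta_1$ at a net point $t_1$ with $|t_1-t_0|\le r/10$. By the third fact, its modulus is at least $K^{-C}$ on a circle $|t-t_1|=r'$ with $r/2\le r'\le r$.

Let $\Delta$ be the graph over the inside of this circle. It contains $(s_0,t_0)$ and has diameter at most $5r\le K^{-4}$. If it contains a root from (G2), then $|F^*|\ge\eta_0-K^Cr\ge\eta_0/2$ on all of $\Delta$. Taking $\eta=K^{-C}$ smaller than all the lower bounds obtained completes the proof. \qed

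\section{Appendix: Proof of Lemma~\ref{continuation}}\label{A2}

We begin with an observation. Every $\theta\notin\cW$ is a corner of an axis-parallel square of side $1$ that misses $\cW$. Indeed, $\theta+[-1,1]^2$ meets at most one periodic copy of $\cW$. A half-plane with $\theta$ on its boundary misses that copy, and it contains one of the four quadrants at $\theta$.

\emph{Part (a), real points.} Let $\theta\notin\cW_3$. By the observation, for each $L\le M/10$ there is an $(L+1)\times(L+1)$ block of measured points with a corner within two grid steps of $\theta$. The numbers $e^{\pm2\pi ij/M}$ with $|j|\le n$ lie on the arc $|\arg\xi|\le\pi/\mu$ of the unit circle. For $|x|\le2$, the functions $\xi^x$ are holomorphic and uniformly bounded on a fixed neighborhood of this arc, and the complement of the arc is connected. By the Bernstein--Walsh theorem \cite{Ransford}, they are approximated on the arc to within $Ce^{-cL}$ by polynomials of degree $L$. These polynomials are bounded on the arc, so Bernstein's lemma bounds their coefficients by $C^L$. Using one such polynomial in each variable gives
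\[
|E(\theta)|\le C^L\max_{W^c}|E|+Ce^{-cL}|E|_1 .
\]
Take $L$ to be a large multiple of $\log K$, and then take $C_0$ large. This shows that $E$ is negligible at all real points outside $\cW_3$.

\emph{Part (a), complex points.} Let $\theta+iy\notin\cK_3$ with $y\ne0$, and put $h=\max_{j\in Q}(-j\cdot y)$. The function $g(\tau)=e^{ih\tau}E(\theta+\tau y)$ is bounded by $|E|_1$ in the upper half-plane, and $|g(i)|=[E](\theta+iy)$. It is negligible on the real axis outside the set $\mathcal B$ of those $\tau$ for which $\theta+\tau y\in\cW_3+2\pi\bbZ^2$. This set is a union of intervals of length at most $3a/|y|\le2/|y|$, separated by gaps of length at least $4/|y|$.

We claim that $\bbR\setminus\mathcal B$ has harmonic measure at least $1/20$ at $i$. If $\theta\notin\cW_3$, then $0$ lies in a gap. On one of the two half-axes, each interval of $\mathcal B$ is then preceded by a free interval at least as long. The Poisson kernel decreases along this half-axis, so the free part has measure at least $1/4$. If $\theta\in\cW_3$, then $|y|\ge a$, and the interval containing $0$ ends at some $\tau\le3$. The same reasoning beyond that point gives the lower bound $\frac1{2\pi}\int_3^\infty(1+\tau^2)^{-1}d\tau>1/20$.

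Since $\log|g|$ is subharmonic and bounded above, $|g(i)|$ is negligible. For $Q=P-P$ the bound extends to $\overline X\setminus\cK_3$ by continuity. The bound on the gradient then follows from \eqref{margin} and Cauchy's estimate.

\emph{Part (b).} By the maximum principle on the two halves of a complexified line, it suffices to bound $E$ on the real line. In case (A) the line is a row or a column. There $E$ is a trigonometric polynomial of degree at most $n$, known at $M\ge2n+1$ equally spaced points, and the bound follows.

In case (B), let $\theta\notin\cW$, and let $L=\lceil C\log(K/\epsilon)\rceil$, so that $e^{-L}|E|_1\le\epsilon$. Suppose first that $L\le n$. Shrink the square with corner $\theta$ to side $L/(20n)$. On it, $E$ is within $\epsilon$ of its Taylor polynomial $T$ of degree $L$. Markov's inequality bounds each partial derivative of $T$ by $40nL\max|T|$. Every point of the square is within one grid step, in each coordinate, of a measured point in the square. Hence
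\[
\max|T|\le K^C\epsilon+\frac{160\pi nL}{M}\max|T| .
\]
By (B) the fraction is at most $\frac12$, so $|E(\theta)|\le K^C\epsilon$.

If $L>n$, then (B) makes $M$ a large multiple of $n^2$. We argue in the same way with $E$ itself on the square of side $1$, using Videnskii's inequality \cite[Section 5.1]{BE}. It states that on an interval of length $1$, the derivative of a trigonometric polynomial of degree $n$ is at most $Cn^2$ times its maximum there. \qed

\end{document}
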